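# Identification of causal effects in linear models: one instrument for four formulas

Claude

*Autonomous unpublished manuscript*

**Abstract** Stanghellini and Pakpahan (2015) give four formulas for a linear causal effect when the confounder is latent and two auxiliary variables are observed. We derive all four from a single linear combination of observed variables that is uncorrelated with the confounder. Its coefficients give the first formula, its covariances give the second, and the other two follow by relabelling. No matrix is inverted. We also make explicit two assumptions that the original proof uses but the printed statement omits. We show that neither can be dropped, and we determine what the formulas equal without them.

**Keywords** Causal effect · Confounder · Directed acyclic graph · Identification · Instrumental variable · Proxy variable

**Mathematics Subject Classification** Primary 62H99; Secondary 62H20

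## 1 Introduction

When an unobserved variable $U$ influences both a treatment $X$ and a response $Y$, the regression of $Y$ on $X$ is generally biased for the causal effect. An instrumental variable removes the bias, but it must be uncorrelated with $U$, and often no measured variable is. Theorem 3 of Stanghellini and Pakpahan (2015), henceforth SP, uses instead two variables $Z$ and $W$, both of which may depend on $U$. It expresses the effect through four formulas, reproduced below as (4.1)–(4.4).

The first formula has been derived several times. It appears in covariance form in Cai and Kuroki (2008), who credit earlier work of Kuroki, and in Kuroki and Pearl (2014). The shortest derivations we know come from the literature on proxy variables. One substitutes $W$ for $U$ in the equation for $Y$ and takes $(X,Z)$ as instruments, see Miao and Tchetgen Tchetgen (2018, Sect. 5) and Chernozhukov et al. (2024, Theorem 12.5.1). Another takes as instrument a combination of $X$ and $Z$ that is uncorrelated with $W$, see Liu et al. (2025, Theorem 2) and the related construction of Tien (2023, Sect. 5). The idea of a constructed instrument, which we use, belongs to these authors.

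Those arguments do not cover (4.2) and (4.4), which involve the regression of an observed variable on all the others. The only proofs of these formulas that we know are those of SP, who follow Stanghellini (2004) and Stanghellini and Wermuth (2005). They write the observed concentration matrix as a rank-one perturbation and eliminate the unknown entries, separately for each formula. They then obtain (4.3) from (4.4) by expanding five regression coefficients as ratios of $3\times3$ determinants.

Our contribution is to remove these computations. The instrument lies in the plane spanned by $X$ and $Z$, so it can be described either by its two coefficients or by its two covariances with $X$ and $Z$. The same two moment equations give (4.1) in the first description and (4.2) in the second.

Section 2 fixes the notation, and Sect. 3 presents the hypotheses, including two necessary corrections to their printed form. Section 4 states the theorem, Sect. 5 justifies the corrections, and Sect. 6 concludes. The whole proof of the theorem is in Appendices A and B. Appendix C proves a supplementary proposition.

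## 2 Gaussian directed acyclic graph models

In a Gaussian model on a directed acyclic graph (DAG) with node set $V$, each variable is a linear combination of its parents plus an error. The errors are independent centred Gaussian variables with positive variances, so the covariance matrix is positive definite. The coefficient attached to an arrow $X\to Y$ is denoted by $\alpha_{yx}$.

We write $\sigma_{yx\cdot s}$ for the covariance of $Y$ and $X$ given a set $S$, and $\beta_{yx\cdot s}$ for the coefficient of $X$ in the least-squares regression of $Y$ on $X$ and $S$. Three standard facts are used.

- A regression residual is uncorrelated with each regressor.
- Replacing the variables by their residuals on a set $C$ adds $C$ to the conditioning set of every covariance and regression coefficient.
- If $S$ d-separates two sets of nodes, they are conditionally independent given $S$ (Lauritzen 1996, Chap. 3).

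## 3 The confounding problem and its hypotheses

Let $A=\{Y,U,X,Z,W\}\subseteq V$, where $X\to Y$ and the latent variable $U$ is a parent of both $X$ and $Y$. The other four variables in $A$ are observed, as is a possibly empty set $C\subseteq V\setminus A$. Put $S=\{Z,W,U\}\cup C$. The conditions printed in SP are:

1. $S$ blocks all back-door paths from $X$ to $Y$;
2. $Y$ and $Z$ are d-separated by $\{X,W,U\}\cup C$, so that $\beta_{yz\cdot xwuc}=0$;
3. $\{U\}\cup C$ d-separates (a) $W$ from $\{X,Z\}$, or (b) $Z$ from $\{X,W\}$.

The proof in SP also uses two equalities, which it treats as consequences of these conditions:

$$\alpha_{yx}=\beta_{yx\cdot zwuc},\tag{R1}$$

$$\beta_{yw\cdot xzuc}=0\quad\text{in case (b).}\tag{R2}$$

The first is the starting point of both appendices of SP. The second enters their Appendix B as the zero concentration $\sigma^{yw}=0$, and it agrees with the description of case (b) in their Sect. 10. Neither follows from Conditions 1–3 in general, and the theorem is false if either is omitted (Sect. 5). We therefore state them as hypotheses.

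Both can be checked on the graph. Equality (R2) holds if $\{X,Z,U\}\cup C$ d-separates $Y$ from $W$. Equality (R1) holds if Condition 1 is read in the form appropriate to a direct effect: $S$ contains no descendant of $Y$ and blocks every path between $X$ and $Y$ other than the arrow itself. This is the single-door criterion of Pearl (2009, Theorem 5.3.1).

To verify the latter claim, delete the arrow and keep the errors and the other coefficients. Then $X$ and $S$ are unchanged, while $Y$ becomes $Y-\alpha_{yx}X$. By d-separation this variable is independent of $X$ given $S$, which gives (R1).

## 4 The rule for the identification of $\alpha_{yx}$

**Theorem 1** (SP, Theorem 3) *In the setting of Sect. 3, assume Conditions 1 and 2 and (R1). Under Condition 3(a),*

$$\alpha_{yx}=\frac{\beta_{yx\cdot c}\,\beta_{wz\cdot c}-\beta_{wx\cdot c}\,\beta_{yz\cdot c}}{\beta_{wz\cdot c}-\beta_{xz\cdot c}\,\beta_{wx\cdot c}},\tag{4.1}$$

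$$\alpha_{yx}=\frac{\beta_{yx\cdot zwc}\,\beta_{wz\cdot yxc}-\beta_{wx\cdot yzc}\,\beta_{yz\cdot xwc}}{\beta_{wz\cdot yxc}+\beta_{yz\cdot xwc}\,\beta_{wy\cdot xzc}}.\tag{4.2}$$

*Under Condition 3(b) and (R2),*

$$\alpha_{yx}=\frac{\beta_{zw\cdot c}\,\beta_{yx\cdot c}-\beta_{zx\cdot c}\,\beta_{yw\cdot c}}{\beta_{zw\cdot c}-\beta_{zx\cdot c}\,\beta_{xw\cdot c}},\tag{4.3}$$

$$\alpha_{yx}=\frac{\beta_{yx\cdot zwc}\,\beta_{zw\cdot yxc}-\beta_{yw\cdot xzc}\,\beta_{zx\cdot ywc}}{\beta_{zw\cdot yxc}+\beta_{yw\cdot xzc}\,\beta_{zy\cdot xwc}}.\tag{4.4}$$

*Each formula holds, and so identifies $\alpha_{yx}$, whenever its denominator is nonzero.*

*Proof* See Appendices A and B. □

These are formulas (8.1)–(8.4) of SP, with the same proviso on the denominators. Each denominator is a rational function of the parameters. Unless it vanishes identically, it vanishes only on a null set, and identification is then generic.

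The proof uses second moments only. A recursive linear system with uncorrelated errors has the same covariance matrix as its Gaussian counterpart, so the theorem also holds for such systems, as SP remark.

## 5 The printed conditions revisited

The next result is not needed for Theorem 1. It evaluates the four ratios without assuming (R1) or (R2), and so decides exactly when each printed formula is correct.

**Proposition 1** *Put $\theta=\beta_{yx\cdot zwuc}$ and $\gamma=\beta_{yw\cdot xzuc}$. Each denominator in (4.1)–(4.4) is a positive multiple of $\sigma_{wz\cdot xc}$. Suppose that this covariance is nonzero and that Condition 2 holds. Under Condition 3(a), the ratios in (4.1) and (4.2) equal $\theta$. Under Condition 3(b), the ratios in (4.3) and (4.4) equal*

$$\theta-\gamma\,\frac{\beta_{zx\cdot wc}}{\beta_{zw\cdot xc}}.\tag{5.1}$$

*Proof* See Appendix C. □

Thus in case (a), (R1) is necessary as well as sufficient. In case (b), given (R1), the formulas are correct exactly when (R2) holds or $\beta_{zx\cdot wc}=0$.

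Both kinds of failure occur. In the following examples $C=\emptyset$, the variable $U$ and all errors are independent standard Gaussian, and

$$Z=U+\epsilon_z,\qquad W=U+\epsilon_w,\qquad X=U+\epsilon_x.$$

Here $\sigma_{wz\cdot x}=1/2$, so no denominator vanishes.

*Example 1 (failure without (R1))* Let $M=X+\epsilon_m$ and $Y=X+M+U+\epsilon_y$. The DAG of these equations satisfies Conditions 1, 2, 3(a) and 3(b), and (R2) holds. All four ratios equal $\theta=2$, which is the total effect of $X$, whereas $\alpha_{yx}=1$.

*Example 2 (failure without (R2))* Take the DAG on $A$ with an arrow from $U$ to every other node and with the arrows $W\to X$, $W\to Y$ and $X\to Y$. Conditions 1, 2 and 3(b) hold, as does (R1). Give $W\to X$ the coefficient zero and let $Y=X+W+U+\epsilon_y$. Then $\beta_{zw}=\beta_{zx}=\beta_{xw}=1/2$ and $\beta_{yx}=\beta_{yw}=2$. The ratio in (4.3) is $0$, whereas $\alpha_{yx}=1$.

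No other formula can recover $\alpha_{yx}$ from this observed distribution. For $0<t<1$, write $\epsilon_z=\eta+\eta'$ with independent Gaussian terms of variances $t$ and $1-t$, and put $U'=U+\eta$. Then $Z=U'+\eta'$, with $\eta'$ independent of $(U',W,X,Y)$. The graph is complete on the four nodes other than $Z$, so replacing $U$ by $U'$ gives another model on the same DAG, with the same observed variables. Since

$$E(U\mid U',W,X)=\frac{U'+tW+tX}{1+3t},$$

the coefficient of $X\to Y$ in the new model is $1+t/(1+3t)$, which varies with $t$.

## 6 Conclusions

All four formulas express the instrumental variable ratio $\operatorname{cov}(T,Y)/\operatorname{cov}(T,X)$, where $T$ combines the treatment with one auxiliary variable. For (4.1) alone, our argument is close to the known short ones. It differs in defining $T$ through $U$, which avoids both division by a latent coefficient and a solvability assumption. The main saving is in the other three formulas, where one $2\times2$ determinant and a relabelling replace two eliminations in the concentration matrix and the expansion of five regression coefficients.

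## Appendix A: Proof of (4.1) and (4.2)

Replace the variables in $A$ by their residuals on $C$, and drop $c$ from the notation. Put $\alpha=\beta_{yx\cdot zwu}$, which equals $\alpha_{yx}$ by (R1).

**Step 1: the instrument.** Choose a nonzero linear combination $T$ of $X$ and $Z$ with $\operatorname{cov}(T,U)=0$. This is possible because one homogeneous linear equation in two unknowns has a nonzero solution. By Conditions 3(a) and 2,

$$W=\beta_{wu}U+e,\qquad Y=\alpha X+\beta_{yw\cdot xzu}W+\beta_{yu\cdot xzw}U+e',$$

where $e$ and $e'$ are uncorrelated with $X$ and $Z$, and hence with $T$. Therefore

$$\operatorname{cov}(T,W)=0,\qquad \operatorname{cov}(T,Y)=\alpha\operatorname{cov}(T,X).\tag{A.1}$$

**Step 2: its coefficients.** Write $T=aX/\sigma_{xx}+bZ/\sigma_{zz}$. Then (A.1) reads

$$\begin{aligned}\beta_{wx}\,a+\beta_{wz}\,b&=0,\\ (\beta_{yx}-\alpha)\,a+(\beta_{yz}-\alpha\beta_{xz})\,b&=0.\end{aligned}$$

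Since $(a,b)\neq(0,0)$, the determinant vanishes:

$$\alpha\,(\beta_{wz}-\beta_{xz}\beta_{wx})=\beta_{yx}\beta_{wz}-\beta_{wx}\beta_{yz}.$$

This is (4.1).

**Step 3: its covariances.** Put $p=\operatorname{cov}(T,X)$ and $q=\operatorname{cov}(T,Z)$. These are not both zero, since otherwise $T$ would be uncorrelated with itself. In the regressions

$$\begin{aligned}W&=\beta_{wy\cdot xz}Y+\beta_{wx\cdot yz}X+\beta_{wz\cdot yx}Z+r,\\ Y&=\beta_{yw\cdot xz}W+\beta_{yx\cdot zw}X+\beta_{yz\cdot xw}Z+r',\end{aligned}\tag{A.2}$$

the residuals are again uncorrelated with $X$ and $Z$. Taking covariances with $T$ and using (A.1) gives

$$\begin{aligned}(\beta_{wx\cdot yz}+\alpha\beta_{wy\cdot xz})\,p+\beta_{wz\cdot yx}\,q&=0,\\ (\beta_{yx\cdot zw}-\alpha)\,p+\beta_{yz\cdot xw}\,q&=0.\end{aligned}$$

Since $(p,q)\neq(0,0)$, the determinant vanishes:

$$\alpha\,(\beta_{wz\cdot yx}+\beta_{yz\cdot xw}\beta_{wy\cdot xz})=\beta_{yx\cdot zw}\beta_{wz\cdot yx}-\beta_{wx\cdot yz}\beta_{yz\cdot xw}.$$

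This is (4.2). □

## Appendix B: Proof of (4.3) and (4.4)

Appendix A uses only (R1), the equality $\beta_{yz\cdot xwuc}=0$ and Condition 3(a). Interchanging $Z$ and $W$ turns these into (R1), (R2) and Condition 3(b), and it turns (4.1) and (4.2) into (4.3) and (4.4). □

## Appendix C: Proof of Proposition 1

We again work with residuals on $C$. The denominator of (4.1) is $\sigma_{wz\cdot x}/\sigma_{zz}$. For that of (4.2), regress both sides of (A.2) on $X$ and $Z$ and compare the coefficients of $Z$. This gives two instances of the identity of Cochran (1938):

$$\beta_{wz\cdot x}=\beta_{wz\cdot yx}+\beta_{wy\cdot xz}\beta_{yz\cdot x},\qquad \beta_{yz\cdot x}=\beta_{yz\cdot xw}+\beta_{yw\cdot xz}\beta_{wz\cdot x}.$$

Substituting the second into the first shows that the denominator of (4.2) is

$$(1-\beta_{wy\cdot xz}\beta_{yw\cdot xz})\,\frac{\sigma_{wz\cdot x}}{\sigma_{zz\cdot x}}.$$

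The product $\beta_{wy\cdot xz}\beta_{yw\cdot xz}$ is a squared partial correlation, and is less than one by positive definiteness. Interchanging $Z$ and $W$ settles the other two denominators.

In case (a), Appendix A shows that both ratios equal $\theta$, since (R1) serves there only to identify $\theta$ with $\alpha_{yx}$.

In case (b), choose a nonzero combination $T$ of $X$ and $W$ that is uncorrelated with $U$, and put $p=\operatorname{cov}(T,X)$ and $q=\operatorname{cov}(T,W)$. As in Step 1, Condition 3(b) gives $\operatorname{cov}(T,Z)=0$. The regressions of $Z$ on $(X,W)$ and of $Y$ on $(X,Z,W,U)$ then give

$$0=\beta_{zx\cdot w}\,p+\beta_{zw\cdot x}\,q,\qquad \operatorname{cov}(T,Y)=\theta p+\gamma q=\Bigl(\theta-\gamma\,\frac{\beta_{zx\cdot w}}{\beta_{zw\cdot x}}\Bigr)p.$$

Hence (A.1) holds with $Z$ and $W$ interchanged and with (5.1) in place of $\alpha$. Steps 2 and 3 use no property of $\alpha$ other than (A.1), so the ratios in (4.3) and (4.4) equal (5.1). □
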